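\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\var}{\operatorname{var}}
\newcommand{\cov}{\operatorname{cov}}
\newcommand{\diff}{\mathrm{d}}
\newcommand{\dto}{\rightsquigarrow}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\Norm}[1]{\Bigl\lVert#1\Bigr\rVert}

\title{On the mean absolute deviation in Banach spaces:\\ root-$n$ limits and the exponent $3/2$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
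For independent, identically distributed observations in a separable Banach space, the sample mean absolute deviation is the average distance to the sample mean. We determine the spaces in which its error has a weak limit at rate $\sqrt n$ whenever the distance of an observation to the true mean has finite moments of orders $2$ and $-1/2$. They are characterized by one inequality for Rademacher sums. This inequality forces type $3/2$, and it follows from type $2$ or from $3/2$-smoothness. In infinite-dimensional $L^p$, $1\le p<\infty$, it holds if and only if $p\ge3/2$, whereas the central limit theorem for the mean requires $p\ge2$. In every space, we also find the order of the worst-case error over the laws whose distance to the mean lies between $1/2$ and $2$. If some estimator attains a rate $n^{-s}$ with $0<s<1/2$ on that class, then the sample mean absolute deviation attains the rate $(\log n/n)^s$.
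\par\medskip
\noindent\emph{Key words:} central limit theorem; dispersion; minimax rate; Rademacher type; stable distribution; uniform smoothness.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Let $X,X_1,X_2,\ldots$ be independent random elements of a real separable Banach space $B\ne\{0\}$, with common law $F$, with $\E\norm X<\infty$, and with mean $\mu$. Write $\bar X_n=n^{-1}\sum_{i=1}^nX_i$. The mean absolute deviation and its sample version are
\[
  \theta=\theta(F)=\E\norm{X-\mu},\qquad
  \hat\theta_n=\frac1n\sum_{i=1}^n\norm{X_i-\bar X_n}.
\]
When the observations are curves or densities, these quantities measure dispersion in the norm in which the data are compared.

For $B=\RR$, the statistic $\hat\theta_n$ is a standard example of a non-smooth average with an estimated parameter; see \citet{pollard}, \citet{babu} and \citet[Example~19.25]{vdv}. \citet{segers} showed by an elementary argument that, for stationary ergodic data, the effect of estimating $\mu$ is a piecewise linear function of $\bar X_n-\mu$, up to an error $o(|\bar X_n-\mu|)$. Limit theorems for sums then carry over to $\hat\theta_n$, with a non-Gaussian limit if $F$ has an atom at $\mu$.

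That argument, like the directional delta method \citep{shapiro,duembgen}, needs the sample mean to converge as fast as the statistic of interest. In infinite dimensions this is a serious restriction. The central limit theorem holds for all laws on $B$ with a finite second moment if and only if $B$ has type $2$ \citep{hjp}. In $L^p$ with $p<2$, the sequence $\sqrt n\,\norm{\bar X_n-\mu}$ can diverge even for bounded observations. Two questions arise. In which spaces does the mean absolute deviation nevertheless obey a limit theorem at rate $\sqrt n$? And where it does not, can another estimator do better?

The first question is answered in Theorem~\ref{thm:main}. The sequence $\sqrt n(\hat\theta_n-\theta)$ converges weakly for every law such that
\begin{equation}
\label{eq:moments}
  \E\norm X^2<\infty,\qquad \E\norm{X-\mu}^{-1/2}<\infty,
\end{equation}
if and only if there is a constant $C$ such that
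\begin{equation}
\label{eq:star}
  \E\Norm{x+\sum_i\eps_ix_i}
  \le1+C\Bigl(\sum_i\norm{x_i}^2\Bigr)^{1/2}+C\sum_i\norm{x_i}^{3/2}
\end{equation}
for all $x$ in the unit ball and all finite families $(x_i)$ in $B$. Here and below, the $\eps_i$ are independent symmetric signs. If \eqref{eq:star} fails, then even tightness fails, for some symmetric law on the unit sphere. Inequality \eqref{eq:star} implies type $3/2$, and in infinite-dimensional $L^p$ it holds exactly when $3/2\le p<\infty$. The negative moment in \eqref{eq:moments} is a quantitative form of the absence of an atom at the mean. Its order cannot be brought closer to zero.

The second question is answered in Theorem~\ref{thm:minimax}, for the class of laws with $1/2\le\norm{X-\mu}\le2$. In every space, any polynomial rate slower than $n^{-1/2}$ that some estimator achieves on this class is also achieved by $\hat\theta_n$, at the cost of a factor $\log n$ in the sample size. The constants do not depend on the space. In particular, no bias correction can move the threshold $p=3/2$.

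The closest earlier result on these phenomena seems to be that of \citet{jvhw}. For the power sum $\sum_j\pi_j^p$ of a discrete distribution, they found the threshold $p=3/2$ and showed that, for $1<p<3/2$, the best estimator gains a factor $\log n$ in sample size over the plug-in estimator. Lower bounds for other particular non-smooth functionals are due to \citet{lns}, \citet{cailow}, \citet{wuyang} and \citet{nwr}. We use their method of priors with matching moments. The difficulty here is that the norm is arbitrary, so that the functional can be neither computed nor split into coordinates.

Section~\ref{sec:expansion} gives an expansion valid in every space and introduces a modulus that governs the bias. Section~\ref{sec:weak} contains the characterization, together with a stable limit theorem for smooth norms. Rates are the subject of Section~\ref{sec:rates}. Serial dependence is not treated.

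\section{Asymptotic expansion}
\label{sec:expansion}

Put $\tilde\theta_n=n^{-1}\sum_{i=1}^n\norm{X_i-\mu}$. The dispersion function $D(u)=\E\norm{X-u}$ is convex and $1$-Lipschitz, and $D(\mu)=\theta$. On the real line, the following expansion is usually derived from asymptotic equicontinuity. We use instead a leave-one-out computation known from the theory of stable algorithms \citep{bousquet,feldman}.

\begin{lemma}
\label{lem:expansion}
If $\sigma^2=\E\norm{X-\mu}^2<\infty$, then
\[
  \hat\theta_n-\theta=(\tilde\theta_n-\theta)+\bigl(D(\bar X_n)-\theta\bigr)+\Delta_n,
\]
where
\[
  \E|\Delta_n|\le\frac{4\sigma}n+\Bigl(\frac{\E\norm{\bar X_n-\mu}^2}{n}\Bigr)^{1/2}=o(n^{-1/2}).
\]
\end{lemma}

\begin{proof}
Assume $\mu=0$ and let $g(x,u)=\norm{x-u}-\norm x-D(u)+D(0)$, so that $\Delta_n=n^{-1}\sum_ig(X_i,\bar X_n)$. The function $g$ is $2$-Lipschitz in $u$, and $\E g(X,u)=0$ and $\E g(X,u)^2\le\norm u^2$. For $i\ne j$, put
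\[
  g_i=g(X_i,\bar X_n-X_i/n),\qquad g_{ij}=g\bigl(X_i,\bar X_n-(X_i+X_j)/n\bigr).
\]
Then $\E|\Delta_n-n^{-1}\sum_ig_i|\le2\sigma/n$. The variable $g_{ij}$ does not involve $X_j$, while $g_j$ and $g_{ji}$ integrate to zero in $X_j$. The same holds with $i$ and $j$ interchanged. Hence
\[
  \E[g_ig_j]=\E[(g_i-g_{ij})(g_j-g_{ji})]\le4\sigma^2/n^2.
\]
By Jensen's inequality, $\E g_i^2\le\E\norm{\bar X_n-X_i/n}^2\le\E\norm{\bar X_n}^2$. The bound follows. Approximating $X$ in mean square by finitely valued variables shows that $\E\norm{\bar X_n}^2\to0$.
\end{proof}

By the Efron--Stein inequality, $\var D(\bar X_n)\le2\sigma^2/n$. The size of the error is therefore decided by the bias $\E D(\bar X_n)-\theta\ge0$.

We need two standard comparisons for a convex Lipschitz function $\psi$ on $B$; see \citet[Chapters~4 and~6]{lt}. First, suppose that the law of an integrable vector $(\zeta_1,\ldots,\zeta_N)$ is invariant under changes of sign of individual coordinates. Then
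\begin{equation}
\label{eq:signs}
  \E\psi\Bigl(\sum_i\zeta_ix_i\Bigr)\ge\E\psi\Bigl(\sum_ic_i\eps_ix_i\Bigr)
  \qquad\text{if }0\le c_i\le\E|\zeta_i|.
\end{equation}
Indeed, we can write $\zeta_i=\eps_i|\zeta_i|$ with signs independent of the moduli and condition on the signs; the right-hand side is even and convex in each $c_i$. Second, for independent centred $Y_i$,
\begin{equation}
\label{eq:symm}
  \E\psi\Bigl(\sum_iY_i\Bigr)\le\E\psi\Bigl(2\sum_i\eps_iY_i\Bigr).
\end{equation}

Let $d(y)=(\norm y-1)_+$ be the distance from $y$ to the unit ball. For an integrable random vector $S$, define
\[
  \Omega(S)=\sup_{\norm x\le1}\E\,d(x+S).
\]
The functional $\Omega$ is convex, and $0\le\Omega(S)\le\E\norm S$. Replacing $y$ by a nearest point of the unit ball gives
\begin{equation}
\label{eq:step}
  \E\,d(y+S)\le d(y)+\Omega(S),\qquad y\in B.
\end{equation}
It follows that $\Omega$ is subadditive over independent summands. Put
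\[
  \omega(N,t)=\sup_{\norm{x_1},\ldots,\norm{x_N}\le1}\Omega\Bigl(t\sum_{i=1}^N\eps_ix_i\Bigr),
  \qquad\omega_n=\omega(n,1/n).
\]
Thus $\omega_n$ measures how far an average of $n$ randomly signed vectors of the unit ball can push a point out of that ball. The function $\omega(N,t)$ is non-decreasing in both arguments.

\begin{lemma}
\label{lem:omega}
Let $N,n,r,k_1,\ldots,k_N$ be positive integers and let $t>0$.
\begin{enumerate}
\item[(i)] $\Omega(\sum_i\eps_ix_i)\le\Omega(\sum_i\sum_{l=1}^{k_i}2k_i^{-1/2}\eps_{il}x_i)$ for all $x_1,\ldots,x_N\in B$.
\item[(ii)] $\omega(rN,t)\le r\,\omega(N,t)$ and $\omega(N,t)\le4r^2\,\omega(N,t/r)$.
\item[(iii)] There are unit vectors $x_0,\ldots,x_N$ such that
\[
  \E\Norm{x_0+t\sum_{i=1}^N\eps_ix_i}-1\ge\tfrac12\,\omega(N,t)-t\sqrt N.
\]
\item[(iv)] $\frac14n^{-1/2}\le\omega_n\le1$.
\end{enumerate}
\end{lemma}

\begin{proof}
Khintchine's inequality gives $\E|\sum_{l=1}^k\eps_l|\ge\sqrt k/2$, so (i) follows from \eqref{eq:signs}. The first part of (ii) is subadditivity. The second part follows from the first and from (i) with $k_i=4r^2$.

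By convexity, the suprema defining $\omega(N,t)$ may be restricted to unit vectors. Choose these so that $V=\norm{x_0+t\sum_i\eps_ix_i}-1$ satisfies $\E V_+\ge\omega(N,t)/2$. We have $\E V\ge0$, and $\var V\le Nt^2$ by the Efron--Stein inequality. Hence $\E V_+\le\E V+t\sqrt N$, which is (iii). In (iv), the upper bound is clear, and the lower bound is obtained by taking all vectors equal to one unit vector.
\end{proof}

For $y\in B$, consider the non-negative convex function
\[
  \phi_y(u)=\tfrac12\bigl(\norm{y+u}+\norm{y-u}\bigr)-\norm y.
\]
If $F$ is symmetric about the origin, then
\begin{equation}
\label{eq:phi}
  D(u)-\theta=\int\phi_y(u)\,\diff F(y).
\end{equation}
A bias created by one component of a symmetric mixture therefore cannot be cancelled by the others.

\begin{lemma}
\label{lem:bias}
For integers $n\ge r\ge1$, there is a symmetric law $Q$ on the unit sphere such that every symmetric law $F\ge Q/r$ on the unit sphere satisfies
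\[
  \E D(\bar X_n)-\theta\ge\frac{\omega_n}{576\,r^2}-n^{-1/2}.
\]
\end{lemma}

\begin{proof}
Let $N=\lceil n/r\rceil$ and $t=1/(6n)$, and take $x_0,\ldots,x_N$ from Lemma~\ref{lem:omega}(iii). Put
\[
  Q=\frac14(\delta_{x_0}+\delta_{-x_0})+\frac1{4N}\sum_{i=1}^N(\delta_{x_i}+\delta_{-x_i}).
\]
An observation from $F$ can be generated as follows. For each $i\in\{1,\ldots,N\}$, with probability $q=1/(2rN)$ it is $x_i$ with a random sign. Otherwise it comes from some symmetric law. Let $\zeta_i$ be the sum of the signs with which index $i$ occurs in the sample. Then $\E[\bar X_n\mid\zeta_1,\ldots,\zeta_N]=n^{-1}\sum_i\zeta_ix_i$. Since $1/4\le nq\le1/2$,
\[
  \E|\zeta_i|\ge nq(1-q)^{n-1}\ge nq(1-nq)\ge1/6.
\]
By \eqref{eq:phi}, Jensen's inequality and \eqref{eq:signs},
\[
  \E D(\bar X_n)-\theta\ge\frac1{2r}\,\E\phi_{x_0}\Bigl(t\sum_i\eps_ix_i\Bigr)
  \ge\frac1{2r}\Bigl(\tfrac12\,\omega(N,t)-t\sqrt N\Bigr).
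\]
Finally, $\omega_n\le144\,\omega(n,t)\le144\,r\,\omega(N,t)$ by Lemma~\ref{lem:omega}(ii).
\end{proof}

\section{Weak convergence}
\label{sec:weak}

We first characterize the spaces in which the limit theorem holds at rate $\sqrt n$ (Subsection~\ref{ss:finite}). We then consider heavy tails (Subsection~\ref{ss:infinite}). In this section, $C$ denotes constants that depend only on $B$.

\subsection{General norms, finite variance}
\label{ss:finite}

Let $K$ be the subdifferential of $D$ at $\mu$. It is a non-empty subset of the unit ball of $B^*$, compact and metrizable in the weak$^*$ topology, and
\[
  h(u):=\lim_{t\downarrow0}\frac{D(\mu+tu)-\theta}t=\max_{f\in K}f(u).
\]
For $f\in K$, put $\xi_f=\norm{X-\mu}+f(X-\mu)$.

\begin{theorem}
\label{thm:main}
For a separable Banach space $B$, the following are equivalent.
\begin{enumerate}
\item[(a)] The sequence $\sqrt n(\hat\theta_n-\theta)$ is tight for every symmetric law on the unit sphere.
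\item[(b)] $\omega_n=O(n^{-1/2})$.
\item[(c)] Inequality \eqref{eq:star} holds for some constant $C$.
\item[(d)] For every law satisfying \eqref{eq:moments},
\begin{equation}
\label{eq:limit}
\begin{split}
  \sqrt n(\hat\theta_n-\theta)
  &=\sqrt n(\tilde\theta_n-\theta)+\sqrt n\,h(\bar X_n-\mu)+o_p(1)\\
  &\dto\max_{f\in K}G(f),
\end{split}
\end{equation}
where $G$ is a centred Gaussian process on $K$ with continuous paths and with the covariance of $(\xi_f)_{f\in K}$.
\end{enumerate}
\end{theorem}

\begin{proof}
Clearly (d) implies (a), and (c) implies (b) by Lemma~\ref{lem:omega}(iii).

\emph{(a) implies (b).} Suppose that (b) fails. Choose integers $n_k\ge2^k$ such that $4^{-k}\sqrt{n_k}\,\omega_{n_k}\to\infty$. Let $Q_k$ be the law in Lemma~\ref{lem:bias} for $n=n_k$ and $r=2^k$, and put $F=\sum_{k\ge1}2^{-k}Q_k$. Then $\sqrt{n_k}\,(\E D(\bar X_{n_k})-\theta)\to\infty$. Moreover, $\tilde\theta_n=\theta$ and $\var D(\bar X_n)\le2/n$. By Lemma~\ref{lem:expansion}, $\sqrt{n_k}(\hat\theta_{n_k}-\theta)\to\infty$ in probability.

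\emph{(b) implies (c).} As $\norm y\le1+d(y)$, it is enough to show that
\begin{equation}
\label{eq:starOmega}
  \Omega\Bigl(\sum_i\eps_ix_i\Bigr)\le C\sqrt v+C\sum_i\norm{x_i}^{3/2},
  \qquad v=\sum_i\norm{x_i}^2>0.
\end{equation}
For $0<t\le1$ and $m=\lfloor1/t\rfloor\ge1/(2t)$, Lemma~\ref{lem:omega}(ii) and (b) give
\begin{equation}
\label{eq:equal}
  \omega(N,t)\le\lceil N/m\rceil\,\omega_m\le C(t^{1/2}+Nt^{3/2}).
\end{equation}
Let $t=\min(v,1/2)$. By subadditivity, the vectors can be treated in groups. Apply \eqref{eq:equal} to those with $2^{-k-1}t<\norm{x_i}\le2^{-k}t$ and sum over $k\ge0$. This bounds the contribution of all vectors of norm at most $t$ by the right-hand side of \eqref{eq:starOmega}.

Consider the vectors of norm greater than $t$. If $t=1/2$, they contribute at most the sum of their norms, hence at most $\sqrt2\sum_i\norm{x_i}^{3/2}$. If $t=v$, apply Lemma~\ref{lem:omega}(i) to them with
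\[
  k_i=\lceil\norm{x_i}^2/v^2\rceil\le2\norm{x_i}^2/v^2.
\]
This replaces them by at most $2/v$ vectors of norm at most $2v$. By \eqref{eq:equal}, these contribute at most $C\sqrt v$. (Splitting vectors in this way is the classical device for deducing type $2$ from its equal-norm version; see \citealp{james}.)

\emph{(b) implies (d).} For $a>0$ we have $\max(\norm y,a)=a+a\,d(y/a)$. Combining \eqref{eq:symm}, \eqref{eq:step} and \eqref{eq:starOmega}, we find, for $y\in B$ and independent centred $Y_i$,
\begin{multline}
\label{eq:key}
  \E\max\Bigl(\Norm{y+\sum_iY_i},a\Bigr)\le\max(\norm y,a)\\
  +C\Bigl(\sum_i\E\norm{Y_i}^2\Bigr)^{1/2}+Ca^{-1/2}\sum_i\E\norm{Y_i}^{3/2}.
\end{multline}
Assume $\mu=0$ and put $m=1+\E\norm X^{-1/2}$. Fix $\eta\in(0,1)$. There is a Borel map $\ell$ from $B$ to a finite set such that $U=\E[X\mid\ell(X)]$ and $V=X-U$ satisfy $\E\norm V^2\le\eta^2$. Decompose $X_i=U_i+V_i$ accordingly. Given all the $\ell(X_i)$, the average $\bar U_n$ is fixed and the $V_i$ are independent and centred.

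For $x\ne0$, apply \eqref{eq:key} conditionally, with $y=x-\bar U_n$, $Y_i=-V_i/n$ and $a=\norm x/2$. For this value of $a$,
\[
  \max(\norm{x-u},a)-\norm{x-u}\le(\norm u-a)_+\le a^{-1/2}\norm u^{3/2}.
\]
Taking expectations and integrating with respect to $\diff F(x)$ yields
\begin{equation}
\label{eq:XU}
  \E D(\bar X_n)\le\E D(\bar U_n)+Cm\eta\,n^{-1/2}+Cm\,\E\norm{\bar U_n}^{3/2}.
\end{equation}
The variable $U$ is centred and takes finitely many values. So $\sqrt n\,\bar U_n$ is bounded in mean square, and the last term is $O(n^{-3/4})$.

Let $\rho(u)=D(u)-\theta-h(u)$. Then $0\le\rho(u)\le2\norm u$, and $\rho(u)=o(\norm u)$ as $u\to0$ within any finite-dimensional subspace. Hence $\sqrt n\,\E\rho(\bar U_n)\to0$. By Jensen's inequality, $\E h(\bar X_n)\ge\E h(\bar U_n)$. Subtracting this from \eqref{eq:XU}, we obtain
\[
  \limsup_{n\to\infty}\sqrt n\,\E\rho(\bar X_n)\le Cm\eta.
\]
Since $\eta$ is arbitrary and $\rho\ge0$, Lemma~\ref{lem:expansion} gives the expansion in \eqref{eq:limit}.

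Define $T:B\to C(K)$ by $(Tu)(f)=f(u)$. Then
\[
  \norm{Tu}_\infty=\max\{h(u),h(-u)\}\le\sum_{\pm}\int\bigl(\norm{x\pm u}-\norm x\bigr)_+\,\diff F(x).
\]
Applying \eqref{eq:key} with $y=x$, $a=\norm x$ and $Y_i=\pm V_i/n$, we get
\[
  \sup_n\E\norm{\sqrt n\,T\bar V_n}_\infty\le Cm\eta.
\]
For each $\eta$, the sequence $\sqrt n\,T\bar U_n$ is tight. It follows that $\sqrt n\,T\bar X_n$ is tight in $C(K)$. The multivariate central limit theorem identifies the limit of $\sqrt n(\tilde\theta_n-\theta)+\sqrt n\,T\bar X_n$ as $G$. The maximum is a continuous function on $C(K)$, and (d) follows.
\end{proof}

Recall that $B$ has \emph{type} $p\in[1,2]$ if $\E\norm{\sum_i\eps_ix_i}\le C(\sum_i\norm{x_i}^p)^{1/p}$ for all finite families. Its norm is \emph{$p$-smooth} if
\begin{equation}
\label{eq:smooth}
  \tfrac12\bigl(\norm{x+y}^p+\norm{x-y}^p\bigr)\le\norm x^p+C\norm y^p,\qquad x,y\in B.
\end{equation}
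We write $J_x\in B^*$ for the G\^ateaux derivative of the norm at $x$, when it exists.

\begin{corollary}
\label{cor:spaces}
Let $B$ be a separable Banach space.
\begin{enumerate}
\item[(i)] Conditions (a)--(d) imply that $B$ has type $3/2$. They hold if $B$ has type $2$, or if its norm is $p$-smooth for some $p\ge3/2$.
\item[(ii)] A UMD space has an equivalent norm satisfying (a)--(d) if and only if it has type $3/2$.
\item[(iii)] The sequence $\sqrt n(\hat\theta_n-\theta)$ has a centred, possibly degenerate, normal limit for every law satisfying \eqref{eq:moments} if and only if \eqref{eq:star} holds and the norm is G\^ateaux differentiable off the origin. The variance is then $\var\xi_f$, where $f(u)=-\E J_{X-\mu}(u)$.
\item[(iv)] If $B$ is an infinite-dimensional $L^p$ space, $1\le p<\infty$, then $\omega_n$ is of exact order $n^{-\min(p-1,1/2)}$. Asymptotic normality holds for every law satisfying \eqref{eq:moments} if and only if $p\ge3/2$.
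\end{enumerate}
\end{corollary}

\begin{proof}
(i) Take $x=0$ and $\sum_i\norm{x_i}^{3/2}=1$ in \eqref{eq:star}. Then $\E\norm{\sum_i\eps_ix_i}\le1+2C$, and type $3/2$ follows by homogeneity. Type $2$ implies \eqref{eq:star} by the triangle inequality. Iterating \eqref{eq:smooth} gives $\E\norm{x+\sum_i\eps_ix_i}^p\le\norm x^p+C\sum_i\norm{x_i}^p$. By Lemma~\ref{lem:omega}(iii), a $p$-smooth norm therefore satisfies
\begin{equation}
\label{eq:omegap}
  \omega_n\le C(n^{1-p}+n^{-1/2}).
\end{equation}

(ii) A UMD space of type $3/2$ has martingale type $3/2$ \citep[Section~4.3]{hnvw}, and hence an equivalent $3/2$-smooth norm \citep{pisier}. Type is invariant under renorming. Now apply (i).

(iii) If the norm is differentiable off the origin, then $h(u)=-\E J_{X-\mu}(u)$ by dominated convergence, and $K$ is a singleton. If it is not, there are unit vectors $x,y$ with $\lim_{t\downarrow0}\phi_x(ty)/t>0$. For the uniform law on $\{\pm x,\pm y\}$, identity \eqref{eq:phi} gives $h(\pm y)>0$. With $Z_1,Z_2$ independent standard normal, the limit in \eqref{eq:limit} then has mean
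\[
  2^{-1/2}\,\E h(Z_1x+Z_2y)\ge2^{-1/2}\,\E h(Z_2y)>0.
\]

(iv) For $p\ge2$, the space has type $2$. For $p\le2$, Clarkson's inequality gives \eqref{eq:smooth} and so \eqref{eq:omegap}. Disjointly supported unit vectors give $\omega_n\ge(1+n^{1-p})^{1/p}-1$, and Lemma~\ref{lem:omega}(iv) completes the lower bound. For $p>1$, the norm is differentiable off the origin.
\end{proof}

\begin{remark}
If $B$ has type $2$, then $\E\norm{\bar V_n}\le C\eta\,n^{-1/2}$, and the proof of (d) works without the negative moment. For $B=\RR$, the set $K$ is the interval with endpoints $2\Pr[X<\mu]-1$ and $2\Pr[X\le\mu]-1$. The limit in \eqref{eq:limit} is then that of \citet[Corollary~3.2]{segers}.
\end{remark}

\begin{remark}
In $\ell^{3/2}$, the order $-1/2$ in \eqref{eq:moments} cannot be replaced by any order closer to zero. Let $e_0,e_1,\ldots$ be the usual basis, and let $0<\gamma<1/2$ and $\kappa>1$. Let $X$ equal $\eps Re_0$ or $\eps e_I$ with equal probabilities, where $\Pr[R\le t]=t^\gamma$ on $[0,1]$ and $\Pr[I=j]$ is proportional to $j^{-\kappa}$ for $j\ge1$. All moments of $\norm X$ of order greater than $-\gamma$ are finite.

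As $\phi_y(u)\ge(\norm u-\norm y)_+$, we have $D(u)-\theta\ge c\norm u^{1+\gamma}$ on the unit ball, for some $c>0$. The indices between $n^{1/\kappa}$ and $2n^{1/\kappa}$ have probabilities of order $1/n$, so \eqref{eq:signs} gives $\E\norm{\bar X_n}\ge c\,n^{2/(3\kappa)-1}$. Since $(1+\gamma)/3<1/2$, it follows for $\kappa$ close to $1$ that $\sqrt n(\E D(\bar X_n)-\theta)\to\infty$. By Lemma~\ref{lem:expansion} and the variance bound after it, tightness fails.
\end{remark}

\begin{remark}
Unlike the central limit theorem, property \eqref{eq:star} depends on the norm and not only on the topology. For $3/2\le p<2$, it holds in $\ell^p$. It fails in the isomorphic space $\RR\oplus_1\ell^p$, where $\omega_n\ge n^{1/p-1}$. Nor does it amount to smoothness: it holds in the non-reflexive space of type $2$ of \citet{james}, which has no equivalent uniformly smooth norm.
\end{remark}

\subsection{Smooth norms, infinite variance}
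\label{ss:infinite}

For tails of index $\alpha<2$, less smoothness is sufficient. The exponent $2-1/\alpha$ below is smaller than $\alpha$, so the result includes spaces in which the sample mean need not converge at the stable rate.

\begin{proposition}
Let $1<\alpha<2$, and let the norm be $p$-smooth with $2-1/\alpha<p\le2$. Assume that $\E\norm X$ and $\E\norm{X-\mu}^{1-p}$ are finite. Put $f=-\E J_{X-\mu}$, and assume that $t\mapsto\Pr[\xi_f>t]$ is regularly varying with index $-\alpha$. If $n\Pr[\xi_f>a_n]\to1$, then $na_n^{-1}(\hat\theta_n-\theta)$ converges weakly to a centred $\alpha$-stable law that is totally skewed to the right.
\end{proposition}

\begin{proof}
Assume $\mu=0$. The space is uniformly smooth, hence reflexive. If $\norm f=1$, there would be a unit vector $z$ with $\E J_X(z)=1$. Then $J_X=J_z$ almost surely and $\E\norm X=\E J_z(X)=0$, which is impossible. So $\xi_f\ge(1-\norm f)\norm X$ with $\norm f<1$, and $\E\norm X^r<\infty$ for every $r\in(1,\alpha)$.

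By convexity and \eqref{eq:smooth},
\[
  0\le\norm{x-u}-\norm x+J_x(u)\le2\phi_x(u)\le C\norm x^{1-p}\norm u^p.
\]
Writing $\xi_i=\norm{X_i}+f(X_i)$, we obtain
\[
  \hat\theta_n-\theta=\frac1n\sum_i(\xi_i-\theta)-\frac1{n^2}\sum_{i,j}(J_{X_i}+f)(X_j)+O_p(\norm{\bar X_n}^p).
\]
The kernel of the double sum is centred in each argument and bounded in absolute value by $2\norm{X_j}$. The diagonal contributes $O_p(n^{-1})$. The parts $i<j$ and $i>j$ contribute $O_p(n^{-2(1-1/r)})$, by two applications of the martingale inequality of \citet{vbe}. The space has type $q=\min(p,r)$, so $\norm{\bar X_n}^p=O_p(n^{-p(1-1/q)})$.

For $r$ close to $\alpha$, both $2(1-1/r)$ and $p(1-1/q)$ exceed $1-1/\alpha$. As $a_n$ is regularly varying with index $1/\alpha$, all these terms are $o_p(a_n/n)$. The stable limit theorem for the non-negative variables $\xi_i$ finishes the proof.
\end{proof}

\section{Optimal rates}
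\label{sec:rates}

Let $\mathcal P$ be the class of laws on $B$ such that $1/2\le\norm{X-\mu}\le2$ almost surely. Consider the minimax risk
\[
  R_n=\inf_{T_n}\sup_{F\in\mathcal P}\E|T_n-\theta(F)|,
\]
the infimum being taken over all estimators based on $n$ observations. In this section, $c$ and $C$ are positive absolute constants, and $C_s$ depends only on $s$.

\begin{theorem}
\label{thm:minimax}
In every separable Banach space,
\begin{equation}
\label{eq:worst}
  c\,\omega_n\le\sup_{F\in\mathcal P}\E|\hat\theta_n-\theta|\le C\omega_n.
\end{equation}
Moreover, for $0<s<1/2$ and $n\ge2$,
\begin{equation}
\label{eq:minimax}
  \sup_{F\in\mathcal P}\E|\hat\theta_n-\theta|
  \le C_s\Bigl(\frac{\log n}n\Bigr)^s\max_{1\le k\le n}k^sR_k.
\end{equation}
\end{theorem}

The proof compares two random laws that are hard to tell apart. Under one of them, the mean is spread over many directions, and under the other it involves few. The weights come from the next lemma.

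\begin{lemma}
\label{lem:priors}
There is an absolute constant $C_0$ with the following property. For every integer $L\ge1$ and every $a\in(0,1/2]$, there are random variables $W_0,W_1$ in $[0,L^2]$ with equal moments up to order $L$ such that
\begin{gather*}
  \E\bigl[(1+W_0^2)\,\mathbf 1(W_0\ne a)\bigr]\le C_0a^2,\\
  \min\bigl(\Pr[W_1=0],\Pr[W_1=2a]\bigr)\ge1/(2+C_0a^2).
\end{gather*}
\end{lemma}

\begin{proof}
For $y=L^2\sin^2\varphi$ with $0\le\varphi\le\pi/2$, put $q(y)=\sin^2(L\varphi)/(L\sin\varphi)^2$. This is a polynomial in $y$ of degree $L-1$. It satisfies $0\le q(y)\le\min(1,1/y)$ on $[0,L^2]$, and $q\ge4/\pi^2$ on $[0,1]$.

Let $P$ be a polynomial of degree at most $L$ with $|P(y)|\le1+y^2$ on $[0,L^2]$. On that interval, $Pq^2$ and $q^2$ are bounded by $2$, and their degrees are at most $3L$. By Markov's inequality for polynomials, their first two derivatives are bounded by absolute constants. Hence $|P''|\le C_0$ on $[0,1]$, and
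\[
  |P(0)-2P(a)+P(2a)|\le C_0a^2.
\]
By the Hahn--Banach and Riesz theorems, there is a signed measure $\lambda$ on $[0,L^2]$ with $\int(1+y^2)\,\diff|\lambda|\le C_0a^2$ such that $\int P\,\diff\lambda=P(0)-2P(a)+P(2a)$ for all $P$ of degree at most $L$. The measures $2\delta_a+\lambda^+$ and $\delta_0+\delta_{2a}+\lambda^-$ thus have equal moments of orders $0,\ldots,L$. Their common mass lies in $[2,2+C_0a^2]$. Normalize them to obtain the laws of $W_0$ and $W_1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:minimax}]
For a unit vector $x$ and symmetric laws on $\{\pm x,\pm2x\}$, estimating $\theta$ amounts to estimating a binomial proportion. Hence
\begin{equation}
\label{eq:param}
  R_n\ge c\,n^{-1/2}.
\end{equation}
By Lemma~\ref{lem:expansion} and Lemma~\ref{lem:bias} with $r=1$, the supremum in \eqref{eq:worst} is also at least $\omega_n/576-Cn^{-1/2}$. Together, these two bounds give the left inequality in \eqref{eq:worst}.

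For the right inequality, let $F\in\mathcal P$ have mean zero. If $1/2\le\norm x\le2$, then \eqref{eq:symm} and Lemma~\ref{lem:omega}(ii) give
\[
  \E\bigl(\norm{x-\bar X_n}-\norm x\bigr)_+\le2\,\omega(n,8/n)\le C\omega_n.
\]
Since $\E D(\bar X_n)\ge\theta$, it follows that $\E|D(\bar X_n)-\theta|\le2\,\E(D(\bar X_n)-\theta)_+\le C\omega_n$. The other terms in Lemma~\ref{lem:expansion} contribute at most $Cn^{-1/2}\le4C\omega_n$.

We turn to \eqref{eq:minimax}. Put
\[
  L=\lceil\log_2(40n)\rceil,\qquad A=\max_{k\le n}k^sR_k,\qquad M=\max_{k\le n}k^s\omega_k,
\]
and let the last maximum be attained at $k=N$. By \eqref{eq:worst}, it suffices to prove that $M\le C_sL^sA$. Note that $A\ge c$ by \eqref{eq:param}.

\emph{Step 1: two priors.} Take unit vectors $x_0,\ldots,x_N$ from Lemma~\ref{lem:omega}(iii) with $t=1/(36N)$, and put $x_{-i}=-x_i$ for $i\ge1$. Let $0<a\le\min(1/2,1/C_0)$; its value will depend only on $s$. Under prior $j\in\{0,1\}$, let the weights $w_i$, $1\le|i|\le N$, be independent copies of $W_j/(8aN)$. Lemma~\ref{lem:priors} gives $\E W_j\le2a$ and $\E W_j^2\le(1+C_0)a^2$. So, under both priors,
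\begin{equation}
\label{eq:weights}
  \sum_i\E w_i\le1/2,\qquad\sum_i\var w_i\le C/N.
\end{equation}
Define
\[
  \nu_w=\tfrac12(\delta_{x_0}+\delta_{-x_0})+\sum_{1\le|i|\le N}w_i\delta_{x_i},\qquad
  m_w=1+\sum_iw_i,\qquad F_w=\nu_w/m_w.
\]
The mean of $F_w$ is
\[
  \mu_w=\sum_{i=1}^N\zeta_ix_i,\qquad\zeta_i=(w_i-w_{-i})/m_w.
\]
The law of $(\zeta_i)$ is invariant under changes of sign, and $\sum_i|\zeta_i|\le1-1/m_w$. In particular, $F_w\in\mathcal P$ when $m_w\le2$. By \eqref{eq:weights}, this event has probability at least $1-C/N$.

Since $m_w\ge1$, the map $w\mapsto F_w$ is Lipschitz from $\ell^1$ to total variation, with an absolute constant. As $F_w$ lives on the unit sphere, $\mu_w$ and $\theta_w=\theta(F_w)$ are also Lipschitz in $w$ with absolute constants. By the Efron--Stein inequality,
\begin{equation}
\label{eq:conc}
  \var_j\theta_w\le C/N.
\end{equation}
The law $\bar F=\E\nu_w/\E m_w$ is the same under both priors. It is symmetric, lives on the unit sphere, and gives mass at least $2/3$ to $\{\pm x_0\}$. Let $\bar D$ be its dispersion function. Taking expectations in $m_w\theta_w=\int\norm{y-\mu_w}\,\diff\nu_w(y)$ gives
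\[
  \E m_w\,\bigl(\E_j\theta_w-\E_j\bar D(\mu_w)\bigr)
  =\sum_i\cov_j\bigl(w_i,\norm{x_i-\mu_w}-\theta_w\bigr).
\]
By independence and the Lipschitz property, the $i$th covariance is at most $C\var w_i$ in absolute value. Therefore
\begin{equation}
\label{eq:decouple}
  |\E_j\theta_w-\E_j\bar D(\mu_w)|\le C/N.
\end{equation}

\emph{Step 2: a lower bound under prior $1$.} The event $\{w_i,w_{-i}\}=\{0,1/(4N)\}$ has probability at least $2/9$. Given this event, the mean of $m_w$ is at most $2$. Jensen's inequality yields $\E_1|\zeta_i|\ge1/(36N)=t$. By \eqref{eq:phi}, \eqref{eq:signs} and Lemma~\ref{lem:omega}(ii),
\begin{equation}
\label{eq:dense}
  \E_1\bar D(\mu_w)-1\ge\tfrac23\Bigl(\tfrac12\,\omega(N,t)-t\sqrt N\Bigr)\ge c_1\omega_N-N^{-1/2},
\end{equation}
with an absolute constant $c_1>0$.

\emph{Step 3: an upper bound under prior $0$.} Write $\zeta_i=\eps_i|\zeta_i|$ and condition on the moduli. With $I(z)=\{i:|\zeta_i|>z\}$, we have
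\[
  \mu_w=\int_0^\infty\sum_{i\in I(z)}\eps_ix_i\,\diff z,\qquad\int_0^\infty|I(z)|\,\diff z\le1.
\]
So $\mu_w$ is a convex combination of zero and of the averages $|I(z)|^{-1}\sum_{i\in I(z)}\eps_ixi_{\,}$ over the non-empty sets $I(z)$, where $xi$ stands for $x_i$. By the definition of $M$, the value of $\Omega$ at such an average is at most $M|I(z)|^{-s}$. Convexity of $\Omega$ and Jensen's inequality give
\[
  \E_0\bar D(\mu_w)-1\le M\int_0^\infty\bigl(\E_0|I(z)|\bigr)^{1-s}\,\diff z.
\]
With $y=8aNz$, Lemma~\ref{lem:priors} shows that
\[
  \E_0|I(z)|\le2N\,\Pr[\,|W_0-a|>y/2\,]\le\frac{CNa^2}{1+y^2}.
\]
Since $2(1-s)>1$, the integral converges, and
\[
  \E_0\bar D(\mu_w)-1\le C_sa^{1-2s}MN^{-s}=C_sa^{1-2s}\omega_N.
\]
Now fix $a$ so small that $C_sa^{1-2s}\le c_1/2$. Together with \eqref{eq:decouple} and \eqref{eq:dense}, this yields
\begin{equation}
\label{eq:gap}
  \E_1\theta_w-\E_0\theta_w\ge\tfrac12c_1\omega_N-CN^{-1/2}.
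\end{equation}

\emph{Step 4: testing.} Put $k=\lfloor aN/(3L)\rfloor\le N$, and let $C_1$ be a large absolute constant. If $k\le C_1$, then $M\le N^s\le C_sL^s$. If $\omega_N\le C_1N^{-1/2}$, then $M\le C_1$. In both cases we are done. Otherwise, put $\gamma=c_1\omega_N/16$. For $C_1$ large enough, the gap in \eqref{eq:gap} is at least $4\gamma$. By \eqref{eq:weights} and \eqref{eq:conc}, each of the events $\{m_w>2\}$ and $\{|\theta_w-\E_j\theta_w|>\gamma\}$ then has probability at most $1/20$ under prior $j$.

Observe a Poisson process with intensity $2k\nu_w$. The count with index $i$ has conditional mean $2kw_i\le L/12$. Expand the Poisson probabilities $e^{-u}u^l/l!$ in powers of $u$. The terms of degree at most $L$ have the same expectation under both priors. So the two laws of this count are at total variation distance at most
\[
  \sum_{l>L}\frac{(L/6)^l}{l!}\le\sum_{l>L}(e/6)^l\le2^{-L}.
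\]
The counts are independent, and the component at $\pm x_0$ does not involve $w$. The two laws of the whole process are thus at distance at most $2N2^{-L}\le1/20$.

By Chebyshev's inequality, the process has fewer than $k$ points with probability at most $2/k\le1/20$. Given $w$ and their number, the points in random order are an independent sample from $F_w$. Take any estimator based on $k$ observations, and let $R$ be its maximal risk on $\mathcal P$. Apply it to the first $k$ points, and select the prior $j$ for which $\E_j\theta_w$ is nearer to the result. Under either prior, this test errs with probability at most $3/20+R/\gamma$. The two error probabilities add up to at least $19/20$, so $R\ge\gamma/4$.

We conclude that $\omega_N\le CR_k\le CAk^{-s}$. As $k\ge aN/(6L)$, this gives $M=N^s\omega_N\le C_sL^sA$.
\end{proof}

\begin{corollary}
For $0<s<1/2$, if $R_n=O(n^{-s})$, then the worst-case error of $\hat\theta_n$ on $\mathcal P$ is $O((\log n/n)^s)$. In an infinite-dimensional $L^p$ space with $1\le p<3/2$, the worst-case error of $\hat\theta_n$ on $\mathcal P$ is of exact order $n^{1-p}$, and no estimator has worst-case error $O(n^{-s})$ for any $s>p-1$.
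\end{corollary}

\begin{proof}
Combine Theorem~\ref{thm:minimax} with Corollary~\ref{cor:spaces}(iv).
\end{proof}

\begin{remark}
Theorem~\ref{thm:minimax} does not include the endpoint $s=1/2$. From $R_n=O(n^{-1/2})$ it yields $\omega_n=n^{-1/2+o(1)}$. It does not decide whether another estimator can attain the rate $n^{-1/2}$ in a space where \eqref{eq:star} fails by a subpolynomial factor.
\end{remark}

\begin{thebibliography}{99}

\bibitem[Babu and Rao(1992)]{babu}
Babu, G.~J. and C.~R. Rao (1992). Expansions for statistics involving the mean absolute deviations. \emph{Ann. Inst. Statist. Math.} 44, 387--403.

\bibitem[Bousquet and Elisseeff(2002)]{bousquet}
Bousquet, O. and A. Elisseeff (2002). Stability and generalization. \emph{J. Mach. Learn. Res.} 2, 499--526.

\bibitem[Cai and Low(2011)]{cailow}
Cai, T.~T. and M.~G. Low (2011). Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. \emph{Ann. Statist.} 39, 1012--1041.

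\bibitem[D\"umbgen(1993)]{duembgen}
D\"umbgen, L. (1993). On nondifferentiable functions and the bootstrap. \emph{Probab. Theory Related Fields} 95, 125--140.

\bibitem[Feldman and Vondr\'ak(2018)]{feldman}
Feldman, V. and J. Vondr\'ak (2018). Generalization bounds for uniformly stable algorithms. \emph{Advances in Neural Information Processing Systems} 31.

\bibitem[Hoffmann-J{\o}rgensen and Pisier(1976)]{hjp}
Hoffmann-J{\o}rgensen, J. and G. Pisier (1976). The law of large numbers and the central limit theorem in Banach spaces. \emph{Ann. Probab.} 4, 587--599.

\bibitem[Hyt\"onen et~al.(2016)]{hnvw}
Hyt\"onen, T., J. van Neerven, M. Veraar and L. Weis (2016). \emph{Analysis in Banach Spaces, Volume I}. Springer, Cham.

\bibitem[James(1978)]{james}
James, R.~C. (1978). Nonreflexive spaces of type 2. \emph{Israel J. Math.} 30, 1--13.

\bibitem[Jiao et~al.(2015)]{jvhw}
Jiao, J., K. Venkat, Y. Han and T. Weissman (2015). Minimax estimation of functionals of discrete distributions. \emph{IEEE Trans. Inform. Theory} 61, 2835--2885.

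\bibitem[Ledoux and Talagrand(1991)]{lt}
Ledoux, M. and M. Talagrand (1991). \emph{Probability in Banach Spaces}. Springer, Berlin.

\bibitem[Lepski et~al.(1999)]{lns}
Lepski, O., A. Nemirovski and V. Spokoiny (1999). On estimation of the $L_r$ norm of a regression function. \emph{Probab. Theory Related Fields} 113, 221--253.

\bibitem[Niles-Weed and Rigollet(2022)]{nwr}
Niles-Weed, J. and P. Rigollet (2022). Estimation of Wasserstein distances in the spiked transport model. \emph{Bernoulli} 28, 2663--2688.

\bibitem[Pisier(1975)]{pisier}
Pisier, G. (1975). Martingales with values in uniformly convex spaces. \emph{Israel J. Math.} 20, 326--350.

\bibitem[Pollard(1989)]{pollard}
Pollard, D. (1989). Asymptotics via empirical processes. \emph{Statist. Sci.} 4, 341--354.

\bibitem[Segers(2014)]{segers}
Segers, J. (2014). On the asymptotic distribution of the mean absolute deviation about the mean. arXiv:1406.4151.

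\bibitem[Shapiro(1991)]{shapiro}
Shapiro, A. (1991). Asymptotic analysis of stochastic programs. \emph{Ann. Oper. Res.} 30, 169--186.

\bibitem[van~der Vaart(1998)]{vdv}
van~der Vaart, A.~W. (1998). \emph{Asymptotic Statistics}. Cambridge University Press, Cambridge.

\bibitem[von Bahr and Esseen(1965)]{vbe}
von Bahr, B. and C.-G. Esseen (1965). Inequalities for the $r$th absolute moment of a sum of random variables, $1\le r\le2$. \emph{Ann. Math. Statist.} 36, 299--303.

\end{thebibliography}

\end{document}
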